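# Exact Termination of Two Iterative Algorithms for Finding Equalizer Minimax Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**—The two minimax algorithms of Chang and Davisson are studied with the error threshold set to zero. The problems considered are smooth and convex, and their minimax rule is an equalizer that is Bayes with respect to a prior of full support. It is shown that Algorithm II, when it adds global maxima, finds this rule exactly in $O(m\kappa^2\log 2\kappa)$ iterations on any compact parameter space, where $m$ is the dimension of a decision rule and $\kappa$ is a condition number. The bound is best possible up to logarithmic factors. A second termination theorem, proven under a Haar condition, shows that Algorithm I with $N+2$ parameters finds the minimax estimator for $N$ Bernoulli trials exactly. Finally, an example shows that adding all local maxima can destroy termination.

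## I. INTRODUCTION

ITERATIVE methods for minimax decision problems go back to Nelson [2]. Chang and Davisson [1] proposed two algorithms that solve the problem on a finite parameter set, locate the maxima of the resulting risk function, and use them to revise the set. Algorithm I keeps the size of the set fixed. Algorithm II deletes the parameters of zero probability and adds the maxima, either the global ones or all local ones. Both stop when the error falls below a threshold $\epsilon>0$.

Equalizer rules have a special place in [1]. Every parameter maximizes the risk of such a rule, so these rules are left out of the count $N_0$ of local maxima, and it is remarked that an algorithm stops if it meets one. Yet in one of the two main examples of [1], binomial estimation under squared error, the minimax rule is itself an equalizer [3]. We ask whether the algorithms ever meet it. In other words, do they halt when $\epsilon=0$, and if so, how soon?

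Algorithm II belongs to the family now called exchange or fully corrective conditional gradient methods [4], which includes simplicial decomposition [6] and the nearest point methods of [5], [7]. These methods terminate on polytopes, because no set of vertices can recur, although a variant can take exponentially many steps [8]. On general convex sets the known results give convergence rates. Convergence is geometric when the solution is an interior point [9], [10], and Bach *et al.* [11] observed that full support provides this interiority. Geometric convergence is also known when the optimal risk function has finitely many nondegenerate maxima [12], [13], a condition that excludes equalizers. A recent lower bound on the error over strongly convex sets appears in [14]. If points are never deleted, a packing argument gives termination at an interior solution, with a bound exponential in the dimension. That argument fails when points are deleted. To our knowledge, no termination theorem has been given for that case, and no polynomial bound for either.

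We prove that Algorithm II with global maxima addition halts after $O(m\kappa^2\log 2\kappa)$ iterations. Thus the factor $\log(1/\epsilon)$ in the bounds of [9]–[11] can be replaced by $m\log 2\kappa$, with zero error. The proof examines when the points of the last prior entered the parameter set. It is similar in spirit to Ye's conversion of geometric progress into a pivot bound [15], but there is no finite list of variables to exhaust. We also show that $m\kappa^2$ is the correct order, apart from logarithms, once $m$ exceeds a power of $\log\kappa$.

The choice of the added points matters. In the channel capacity experiments of [1], adding all local maxima reduced the number of iterations. We exhibit a problem in which it makes this number infinite.

Section II proves the termination theorem for Algorithm II. Section III gives a second theorem, suited to Algorithm I. Section IV establishes the lower bound, using a construction given in the Appendix. Section V treats the binomial problem and the counterexample.

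## II. TERMINATION OF THE ALGORITHM BASED ON VARYING PARAMETER SETS

Let $\Theta$ be a compact metric space, and let a decision rule be a vector $\delta\in\mathbb R^m$, as it is when the sample space is finite and the actions are Euclidean. For a risk function $R$ and a prior $\tau$, write $r(\tau,\delta)=\int R(\theta,\delta)\,d\tau$ and $r(\tau)=\inf_\delta r(\tau,\delta)$. Gradients are taken in $\delta$. The following assumptions hold throughout.

1) $R$ and $\nabla R$ are jointly continuous, $R(\theta,\cdot)$ is convex, and $\nabla R(\theta,\cdot)$ is $L$-Lipschitz.

2) There is a rule $\delta^*$ with $R(\theta,\delta^*)=V$ for all $\theta$, and $\delta^*$ is Bayes with respect to a prior $\tau^*$ whose support is $\Theta$.

3) There are $r_0<V$ and $\mu>0$ such that $r(\tau,\cdot)$ is $\mu$-strongly convex whenever $r(\tau)\ge r_0$. The initial parameter set has minimax risk at least $r_0$.

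Three comments are in order.

a) By 2), $\delta^*$ is minimax and $V$ is the minimax risk. Each prior with $r(\tau)\ge r_0$ has a unique Bayes rule $\delta_\tau$.

b) Let $g(\theta)=\nabla R(\theta,\delta^*)$ and $\bar g(\tau)=\int g\,d\tau$, and let $E$ be the span of $g(\Theta)$. We assume $E\ne\{0\}$, since otherwise $\delta^*$ is Bayes for every prior. Define

$$\rho=\min_{w\in E,\,|w|=1}\ \max_{\theta}\,g(\theta)\cdot w,\qquad G=\sup_{\theta,\ r(\tau)\ge r_0}|\nabla R(\theta,\delta_\tau)|,\qquad \kappa=\frac G\rho\sqrt{\frac L\mu}.$$

For a unit vector $w\in E$, the continuous function $g\cdot w$ is not identically zero and has mean zero under $\tau^*$. Its maximum is therefore positive, and $\rho>0$ by compactness. The number $G$ is finite because $|\delta_\tau-\delta^*|\le|\bar g(\tau)|/\mu$. Also $G\ge\max|g|\ge\rho$, so $\kappa^2\ge L/\mu\ge1$.

c) The simplest instance, which we call the *quadratic problem*, has

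$$\Theta\subset\mathbb R^m,\qquad R(\theta,\delta)=|\delta-\theta|^2-|\theta|^2,$$

where the convex hull of $\Theta$ contains a ball of radius $\rho_0$ about the origin. The Bayes rule is the prior mean, $\delta^*=0$, and $\kappa\le(\operatorname{diam}\Theta)/\rho_0$. A prior $\tau^*$ is obtained by mixing a small amount of any prior of full support with a prior that cancels its mean. The minimax rule for a finite set is the point of its convex hull nearest to the origin.

### A. Description of Algorithm II

Fix $0<\eta\le1$. We assume that each finite problem is solved exactly.

*Algorithm II with zero threshold:*

1) Choose a finite set $\Theta^1\subset\Theta$, and set $n=1$.

2) Find a least favorable prior $\tau^n$ on $\Theta^n$ and its Bayes rule $\delta_n$, so that
$$\max_{\theta\in\Theta^n}R(\theta,\delta_n)=r(\tau^n)\equiv r_n .$$

3) Put $u_n(\theta)=R(\theta,\delta_n)-r_n$ and $\epsilon_n=\max_\Theta u_n$. Halt if $\epsilon_n=0$.

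4) Choose a finite set $\Theta^{*,n}$ that contains a global maximizer of $u_n$ and on which
$$u_n\ge\eta\,\epsilon_n. \tag{2.1}$$
Let $\Theta^{n+1}=\operatorname{supp}\tau^n\cup\Theta^{*,n}$, increase $n$ by one, and return to step 2).

Note that $u_n\le0$ on $\Theta^n$, that $u_n=0$ on $\operatorname{supp}\tau^n$, and that $r_n$ is nondecreasing. The case $\eta=1$ is the global maxima addition of [1]. A smaller $\eta$ admits local maxima that are not too low.

### B. Termination Theorem for Algorithm II

*Theorem 1:* Algorithm II halts at an iteration

$$k\le 1+(m+1)\left(1+2\kappa^2\ln\frac{10\kappa^3}{\eta}\right). \tag{2.2}$$

At that iteration $\delta_k=\delta^*$, and $\tau^k$ is least favorable on $\Theta$.

We first collect some estimates. Put

$$h_n=V-r_n,\qquad d_n=G\sqrt{2h_n/\mu},\qquad w_n=\delta_n-\delta^*.$$

Part d) below is the geometric rate of [9], [10] in the present setting.

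*Lemma 1:* The following hold whenever each $\Theta^{n+1}$ contains $\operatorname{supp}\tau^n$ and a global maximizer of $u_n$.

a) $\epsilon_n\ge h_n+d_n/\kappa$.

b) $-d_n\le u_n\le2d_n$ on $\Theta$.

c) $\int u_n\,d\tau\le4\kappa^2h_n$ for every prior with $r(\tau)\ge r_n$.

d) $h_{n+1}\le(1-\kappa^{-2})h_n$.

Moreover, $\epsilon_n=0$ if and only if $h_n=0$, and then $\delta_n=\delta^*$.

*Proof:* Every prior has $r(\tau,\delta^*)=V$. Strong convexity, and a gradient step of length $1/L$ from $\delta^*$, give respectively

$$|w_n|\le\sqrt{2h_n/\mu},\qquad |\bar g(\tau)|\le\sqrt{2L(V-r(\tau))}. \tag{2.3}$$

If $h_n=0$, then $w_n=0$ and $u_n\equiv0$. Suppose $h_n>0$. By Assumption 1),

$$h_n+g\cdot w_n\ \le\ u_n\ \le\ h_n+g\cdot w_n+\tfrac L2|w_n|^2. \tag{2.4}$$

A convex function $f$ with $L$-Lipschitz gradient satisfies [16, Theorem 2.1.5]
$$f(b)\ge f(a)+\nabla f(a)\cdot(b-a)+|\nabla f(b)-\nabla f(a)|^2/(2L).$$
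Apply this with $f=r(\tau^n,\cdot)$, $a=\delta^*$ and $b=\delta_n$. Writing $\bar g=\bar g(\tau^n)$, we get

$$-\bar g\cdot w_n\ \ge\ h_n+\frac{|\bar g|^2}{2L}\ \ge\ |\bar g|\sqrt{2h_n/L}. \tag{2.5}$$

Thus $\bar g$ is a nonzero vector of $E$, and the projection of $w_n$ on $E$ has length at least $\sqrt{2h_n/L}$. Hence $\max g\cdot w_n\ge\rho\sqrt{2h_n/L}=d_n/\kappa$, and a) follows from (2.4). In particular $\epsilon_n>0$.

The lower bound in b) follows from (2.3) and (2.4). For the upper bound, convexity gives $R(\theta,\delta_n)-V\le\nabla R(\theta,\delta_n)\cdot w_n\le d_n$, and (2.5) gives $h_n\le G|w_n|\le d_n$.

Integrating (2.4) and using (2.3) yields $\int u_n\,d\tau\le(1+\sqrt{L/\mu})^2h_n$, which proves c).

For d), let $v=\delta_{n+1}-\delta_n$. We have $R(\cdot,\delta_{n+1})\le r_{n+1}$ on $\Theta^{n+1}$. Averaging this under $\tau^n$, and evaluating it at the added global maximizer, gives

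$$r_{n+1}-r_n\ge\tfrac\mu2|v|^2,\qquad r_{n+1}-r_n\ge\epsilon_n-G|v|.$$

Since $r_{n+1}-r_n\le h_n$, the second inequality and a) imply $G|v|\ge d_n/\kappa$. The first then gives $r_{n+1}-r_n\ge h_n/\kappa^2$. □

*Proof of Theorem 1:* Suppose that iteration $k\ge2$ is reached, so that $h_t>0$ for $t<k$. It suffices to prove (2.2) for this $k$. Put

$$z_t=\frac{\sqrt{\mu h_t/2}}{G},\qquad q=e^{-1/(2\kappa^2)},\qquad \Lambda=\frac{10\kappa^3}{\eta}.$$

Then $h_t=z_td_t$ and $z_{t+1}\le qz_t$.

We have $\int\nabla R(\theta,\delta_k)\,d\tau^k=0$. By Carathéodory's theorem, the same identity holds for a prior $\tau$ on at most $m+1$ points of $\operatorname{supp}\tau^k$. The rule $\delta_k$ is Bayes for $\tau$, and so $r(\tau)=r_k$.

Define the *entry time* of a point of $\Theta^k$ as the last $j<k$ for which it belongs to $\Theta^{*,j}$, or as $0$ if there is no such $j$. A point $\theta$ with entry time $j$ has survived every later deletion. Therefore

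$$u_t(\theta)=0\qquad\text{for } j<t<k. \tag{2.6}$$

Let $t_1<\dots<t_s$ be the positive entry times that occur in $\operatorname{supp}\tau$, and let $t_0=0$. Then $s\le m+1$. Since $r(\tau)>r_{k-1}$, the prior $\tau$ is not carried by $\Theta^{k-1}$, so $t_s=k-1$. Let $W_i$ be the $\tau$-probability of the points with entry time at least $t_i$. Put $W_{s+1}=0$ and

$$Y_i=z_k+2W_i.$$

We bound $Y_i$ from both sides.

First take $t=t_i$. The function $u_t$ vanishes at the points of $\operatorname{supp}\tau$ that entered before $t$. It is at least $\eta d_t/\kappa$ at those that entered at time $t$, and at least $-d_t$ at the rest. Lemma 1c), divided by $d_t$, gives

$$\frac\eta\kappa(W_i-W_{i+1})-W_{i+1}\le4\kappa^2z_{t_i}.$$

Consequently

$$Y_i\le\Big(1+\frac\kappa\eta\Big)Y_{i+1}+\frac{8\kappa^3}{\eta}z_{t_i}\le\Lambda\max\{Y_{i+1},z_{t_i}\}. \tag{2.7}$$

Next take $t=t_{i-1}+1$. By (2.6) and Lemma 1b),

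$$h_t-h_k=r(\tau)-r_t\le\int u_t\,d\tau\le2d_tW_i.$$

Dividing by $d_t$ and using $d_k\le d_t$, we obtain

$$0<z_{t_{i-1}+1}\le Y_i\qquad(1\le i\le s). \tag{2.8}$$

Now define $M_{s+1}=1$ and $M_i=\Lambda q^{\,t_i-t_{i-1}-1}M_{i+1}$. We claim that

$$Y_i\le M_i\,z_{t_{i-1}+1}\quad\text{and}\quad M_i\ge1.$$

For $i=s+1$ this holds because $t_s+1=k$. If it holds for $i+1$, then both $Y_{i+1}$ and $z_{t_i}$ are at most $M_{i+1}z_{t_i}$. By (2.7),

$$Y_i\le\Lambda M_{i+1}z_{t_i}\le M_i\,z_{t_{i-1}+1},$$

and (2.8) forces $M_i\ge1$. This proves the claim.

In particular, $M_1=\Lambda^sq^{\,k-1-s}\ge1$. Hence $k-1\le s(1+2\kappa^2\ln\Lambda)$, which implies (2.2). □

The theorem has a form that does not mention decision theory.

*Corollary 1:* Let $f$ be $\mu$-strongly convex on $\mathbb R^m$ with $L$-Lipschitz gradient. Let a compact convex set $S$ contain the ball of radius $\rho_0$ about the minimizer $x^*$ of $f$. Consider the method that finds the minimizer $x_n$ of $f$ over the convex hull of its current points, deletes the points of zero weight, and adds a minimizer of $\nabla f(x_n)\cdot\theta$ over $\theta\in S$. It reaches $x^*$ exactly within the bound (2.2), with $\eta=1$ and $\kappa=\sqrt{L/\mu}\,(\operatorname{diam}S)/\rho_0$.

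*Proof:* Take $\Theta=S$ and $R(\theta,\delta)=f^*(\delta)-\theta\cdot\delta$. The conjugate $f^*$ is $(1/L)$-strongly convex and has a $(1/\mu)$-Lipschitz gradient. A prior with mean $x$ has Bayes risk $-f(x)$ and Bayes rule $\nabla f(x)$, at which $\nabla R=x-\theta$. The rule $\delta^*=0$ is an equalizer, and $\tau^*$ is obtained as in comment c). □

*Remark:* Full support cannot be omitted from Assumption 2). Take the risk of the quadratic problem on a circle passing through the origin, so that $\delta^*=0$ is still a minimax equalizer. Start from the endpoints of a short arc that the origin divides in the ratio $1:2$. Each iteration adds the midpoint of the arc and keeps the half containing the origin. The ratio persists, so the algorithm never halts.

## III. A SECOND TERMINATION THEOREM BASED ON A HAAR CONDITION

Identity (2.6) depends on deleting a parameter as soon as its probability is zero. Algorithm I may retain such a parameter and use it later. We handle this with a Haar condition, of the kind that the analogy with Remez's algorithms in [1] suggests.

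*Definition:* The problem satisfies the *Haar condition* if $E=\mathbb R^m$ and the vectors $(1,g(\theta))$ at any $m+1$ or fewer distinct parameters are linearly independent.

*Theorem 2:* Assume the Haar condition. Replace step 4) by any rule under which $\Theta^{n+1}$ contains $\operatorname{supp}\tau^n$ and a global maximizer of $u_n$. Suppose there is a $\sigma>0$ such that distinct points of each $\Theta^n$ are at least $\sigma$ apart. Then the iteration halts after finitely many steps.

*Proof:* Suppose that it does not. By compactness there is a $c>0$ such that, for any $m+1$ or fewer $\sigma$-separated parameters, the matrix with columns $(1,g(\theta))$ has least singular value at least $c$.

Fix $n$ and let $w=w_{n+1}/|w_{n+1}|$. By (2.4), $g\cdot w\le0$ on $\Theta^{n+1}$. Put $c'=c/\sqrt{m+1}$ and

$$Z=\{\theta\in\Theta^{n+1}:\ |g(\theta)\cdot w|<c'\}.$$

The set $Z$ has at most $m$ points. Otherwise the transpose of one of the square matrices above would map the unit vector $(0,w)$ to a vector of length less than $c$.

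Both $\tau^n$ and $\tau^{n+1}$ are carried by $\Theta^{n+1}$. If $\tau$ is either of them, (2.3) gives

$$c'\,\tau(\Theta^{n+1}\setminus Z)\le-\bar g(\tau)\cdot w\le\sqrt{2Lh_n}.$$

Thus $\nu=\tau^{n+1}-\tau^n$ has total variation $O(\sqrt{h_n})$ outside $Z$. Also $\int(1,g)\,d\nu=O(\sqrt{h_n})$ by (2.3), so the same estimate holds for the integral over $Z$. By the choice of $c$, the variation of $\nu$ on $Z$ is $O(\sqrt{h_n})$ as well. None of the constants depends on $n$.

By Lemma 1d), $\sum\sqrt{h_n}<\infty$. Hence $\tau^n$ converges in total variation to a discrete prior $\tau^\infty$. Each atom of $\tau^\infty$ lies in $\Theta^n$ for all large $n$. The atoms are therefore $\sigma$-separated and finite in number, so $\tau^\infty$ is carried by some $\Theta^n$. But $\bar g(\tau^\infty)=0$, so $r(\tau^\infty)=V$ and $r_n=V$. This is a contradiction. □

Theorem 2 is applied to Algorithm I in Example 1.

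## IV. A FURTHER STUDY OF THE NUMBER OF ITERATIONS

One might expect that $m+\kappa^2$ iterations would suffice, up to logarithms. The next theorem shows that the product in (2.2) is necessary.

*Theorem 3:* There is an absolute constant $C$ with the following property. For every $K\ge C$ and $m\ge(\ln K)^C$, there are a quadratic problem in $\mathbb R^m$ with $\kappa\le K$ and an initial set for which Algorithm II with $\eta=1$ takes at least $mK^2/(\ln K)^C$ iterations.

The proof uses a long sequence of points in a space of small dimension, along which the algorithm advances one point at a time. Here and in the Appendix, all implied constants are absolute.

*Lemma 2:* For every large integer $p$ there are integers $s,D\le p^{O(1)}$ and $T\ge2^p$, a number $2\le H\le p^{O(1)}$, and vectors $v_1,\dots,v_{T+s+1}\in\mathbb R^D$ of length at most $p^{O(1)}2^{p/2}$ with the following properties. For $0\le k\le T$, let $x_k$ be the point of the convex hull of $v_{k+1},\dots,v_{k+s}$ nearest to the origin.

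a) Any $s+1$ consecutive vectors are linearly independent, and $x_k$ gives positive weight to each of its $s$ vectors.

b) $|x_k|=e^{-k/T}|x_0|\ge e^{-2}$.

c) The number $H_k(j)=1-x_k\cdot v_j/|x_k|^2$ equals $0$ for $k\le j\le k+s$, equals $H$ for $j=k+s+1$, and is less than $H$ for all other $j$.

The lemma is proven in the Appendix.

*Proof of Theorem 3:* Replace the last vector $v_{T+s+1}$ by $-(H-1)x_T$. Property c) is preserved because $|x_T|<|x_k|$ for $k<T$. Any $s+1$ consecutive vectors remain affinely independent.

By a) and c), adding $v_{k+s+1}$ to $v_{k+1},\dots,v_{k+s}$ has the following effect. If $k<T$, the nearest point moves to $x_{k+1}$ and $v_{k+1}$ receives weight zero. If $k=T$, the nearest point moves to the origin.

We now make $\lfloor m/(D+1)\rfloor$ copies of this process run in succession, using a standard reduction to nonnegative least squares [17]. Choose that many mutually orthogonal copies of $\mathbb R^{D+1}$ in $\mathbb R^m$, and let the superscript $(b)$ denote a vector in copy $b=1,2,\dots$. Put

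$$\gamma_b=512^{-b},\qquad o=-\sum_b\gamma_b\,(0,1)^{(b)},\qquad \theta_{b,j}=o+(v_j,1)^{(b)}.$$

Let $\Theta$ consist of $o$, all the $\theta_{b,j}$, and the sphere of radius $1/128$ about the origin. Then $\kappa\le p^{O(1)}2^{p/2}$. Let $\Theta^1$ consist of $o$ and the $\theta_{b,j}$ with $j\le s$.

Suppose that the current set consists of $o$ and, for each $b$, the points $\theta_{b,j}$ with $j$ in a set $I_b$ of $s$ or $s+1$ consecutive indices. The problem of minimizing $|o+\sum\lambda_{b,j}(v_j,1)^{(b)}|$ over $\lambda\ge0$ separates over the copies. Let $x=\sum\pi_jv_j$ be the nearest point of the convex hull of $\{v_j:j\in I_b\}$. The solution in copy $b$ is $\lambda_{b,j}=\gamma_b\pi_j/(1+|x|^2)$, and the component of the optimal vector in that copy is $\gamma_by_b$, where

$$y_b=\frac{(x,-|x|^2)}{1+|x|^2},\qquad |y_b|^2=\frac{|x|^2}{1+|x|^2}.$$

Since $\sum\lambda_{b,j}<1$, the optimal vector is the minimax rule $\delta_n$. The numbers $\lambda_{b,j}$, with the remaining mass on $o$, form the least favorable prior, which is unique by affine independence.

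We have $u_n(\theta)/2=|\delta_n|^2-\delta_n\cdot\theta$ and $u_n(o)=0$. Call a copy finished if its $x$ is zero. Then $u_n$ vanishes at all of its points. In a copy with $x=x_k$,

$$u_n(\theta_{b,j})/2=\gamma_b|y_b|^2H_k(j),\qquad \tfrac1{64}\le|y_b|^2\le1 .$$

Let $b$ be the first unfinished copy. The largest value of $u_n/2$ in that copy is at least $\gamma_bH/64$, and it is attained only at $j=k+s+1$. In later copies $u_n/2\le\gamma_bH/512$. Since $|\delta_n|\le2\gamma_b$, on the sphere we have

$$u_n/2\le4\gamma_b^2+\gamma_b/64<\gamma_bH/64.$$

Hence the global maximizer is unique, and each iteration advances the first unfinished copy by one step. The algorithm takes at least $\lfloor m/(D+1)\rfloor\,2^p$ iterations.

Finally, take the largest $p$ for which our bound on $\kappa$ is at most $K$. Then $p=O(\ln K)$ and $2^p\ge K^2/(\ln K)^{O(1)}$. □

## V. EXAMPLES

### Example 1 (Binomial Estimation with Squared Error Loss)

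This is Example 4 of [1]. Let $\Theta=[0,1]$, let $p(x|\theta)$ be the binomial distribution for $N\ge1$ trials, and let

$$R(\theta,\delta)=\sum_{x=0}^Np(x|\theta)(\delta(x)-\theta)^2,\qquad m=N+1.$$

The rule $\delta^*(x)=(x+\sqrt N/2)/(N+\sqrt N)$ has constant risk and is Bayes for the beta prior with both parameters $\sqrt N/2$ [3].

*Corollary 2:*

a) Algorithm II, in the form of Section II-A, finds $\delta^*$ exactly from any initial set with at least two points, one of them in $(0,1)$.

b) Let Algorithm I replace, at each iteration, one parameter of lowest probability by one global maximizer. From any initial set of $J\ge N+2$ distinct points it finds $\delta^*$ exactly in finitely many iterations.

*Proof:* Assumptions 1) and 2) hold with $L=2$. The initial sets described have positive minimax risk, so we may take $r_0>0$. If $r(\tau)\ge r_0$, comparison with the rule $x/N$ gives $\int\theta(1-\theta)\,d\tau\ge Nr_0$. By Jensen's inequality,

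$$\int p(x|\theta)\,d\tau\ge\int(\theta(1-\theta))^N d\tau\ge(Nr_0)^N .$$

Thus Assumption 3) holds with $\mu=2(Nr_0)^N$, and a) follows from Theorem 1.

The components of $g$ are $2(\delta^*(x)-\theta)p(x|\theta)$. They are linearly independent, because they vanish to different orders at $\theta=0$. Their span does not contain the constant $1$, because they have mean zero under $\tau^*$. Together with $1$ they therefore span the polynomials of degree at most $N+1$, and the Haar condition holds.

Before termination, $u_n$ is a nonzero polynomial of degree at most $N+1$. So $\tau^n$ has at most $N+1$ atoms, and the parameter that Algorithm I discards has probability zero. In particular, the Bayesian transitivity property of [1] holds at every step.

By Lemma 1b) and Markov's inequality for polynomials, $|u_n'|\le4(N+1)^2d_n$ on $[0,1]$. The new point has $u_n\ge d_n/\kappa$, while $u_n\le0$ on $\Theta^n$. Its distance from $\Theta^n$ is thus at least $1/(4(N+1)^2\kappa)$. The parameter sets stay uniformly separated, and Theorem 2 applies. □

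The same argument covers Algorithm II with local maxima of any height. One enters a global maximizer first, and then skips any local maximum that lies within a fixed distance $\sigma>0$ of a point already in the new set.

### Example 2 (Local Maxima Addition Need Not Terminate)

We now drop (2.1) and add every local maximum, as in the original statement of Algorithm II. Let $\Theta$ be the disjoint union of three copies of $[-1,1]$, indexed by $k$ modulo 3. With $e_1,e_2,e_3$ the unit vectors of $\mathbb R^3$, assign to the point $t$ of copy $k$ the vector

$$y_k(t)=\alpha(t)e_k+\beta(t)e_{k+1}+\gamma(t)e_{k-1},$$

where

$$\alpha=-3(1+t^2+2t^3),\qquad\beta=-2t(1+t),\qquad\gamma=-\tfrac12t(1+3t)(2+3t).$$

We denote parameters by their vectors. Let $R(y,\delta)=\delta\cdot Q\delta-2\delta\cdot y$, where $Q$ has diagonal entries $1$ and off-diagonal entries $3/4$. A prior with mean $\bar y$ has Bayes rule $Q^{-1}\bar y$.

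Since $y_k(0)=-3e_k$ and $y_k(-1)=e_{k-1}$, Assumptions 1)–3) hold with $\delta^*=0$. The polynomials $1,\alpha,\beta,\gamma$ are linearly independent and have degree at most three. Hence every rule $\delta\ne0$ has at most six local maxima, and $N_0\le6$.

*Theorem 4:* In this problem there is an initial set from which Algorithm II with local maxima addition never halts.

*Proof:* Consider the triple

$$\{e_2,\ y_2(t),\ y_1(t')\},\qquad \tfrac13\le t/t'\le0.362, \tag{5.1}$$

with $t>0$ small. Up to errors $O(t^2)$, we have $y_2(t)=(-t,-3,-2t)$ and $y_1(t')=(-3,-2t',-t')$. The plane through the triple is therefore $a\cdot y=-\lambda$, where

$$a=\Big(\frac t6-\frac{t'}3,\ -\frac t2,\ 1\Big)+O(t^2),\qquad\lambda=\frac t2+O(t^2). \tag{5.2}$$

This plane contains the point

$$\bar y=-\frac{\lambda\,Qa}{a\cdot Qa}=-\frac t2\Big(\frac34,\frac34,1\Big)+O(t^2).$$

Its barycentric coordinates are $3/4+O(t)$, $1/4+O(t)$ and $t/24+O(t^2)$, all positive. The prior with these weights has a Bayes rule that is a negative multiple of $a$. Its risk minus its Bayes risk is a positive multiple of $a\cdot y+\lambda$. Hence it is the unique least favorable prior on any set consisting of the triple and of points with $a\cdot y<-\lambda$.

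On copies 3, 2 and 1, the function $a\cdot y$ is a small perturbation of $\alpha$, $\beta$ and $\gamma$, respectively. These polynomials have nondegenerate critical points and nonzero derivatives at $\pm1$. The local maxima are therefore the following.

1) On copy 3, they are $e_2$ and $y_3(t'')$, where $t''=t'/9+t/36+O(t^2)$.

2) On copy 2, there is one, near the argument $-1/2$. Its first coordinate is near $\gamma(-1/2)=-1/16$.

3) On copy 1, they are $e_3$ and a point near the argument $(\sqrt3-3)/9$. The first coordinate of the latter is less than $-2$.

The map $x\mapsto1/36+1/(9x)$ sends $[1/3,\,0.362]$ into its interior. So for small $t$, the triple $\{e_3,y_3(t''),y_2(t)\}$ is again of the form (5.1), after a cyclic shift of the indices. Let $a'\cdot y=-\lambda'$ be its plane, where $a'=e_1+O(t)$.

The next parameter set has four other points. Three of them, namely $y_1(t')$ and the interior maxima in 2) and 3), have first coordinates that are negative and bounded away from zero. They satisfy $a'\cdot y<-\lambda'$. The fourth is $e_2$, and (5.2) gives

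$$a'\cdot e_2+\lambda'=\tfrac23t''-\tfrac13t+O(t^2)<0.$$

Thus the next least favorable prior has exactly the new triple as its support. Since $t''<t$, the argument repeats indefinitely when the algorithm is started from (5.1) with $t$ small enough. The rule $\delta_n$ is never zero. □

By Theorem 1, global maxima addition halts on this problem from every initial set. The harm is done by the point $y_3(t'')$, whose risk lies below the current Bayes risk. The parameter sets in this run are uniformly separated, so the example also shows that the Haar condition cannot be removed from Theorem 2.

## VI. CONCLUSION

When the minimax rule is an equalizer with a least favorable prior of full support, the algorithms of [1] can be exact methods. Under Assumptions 1)–3), Algorithm II with global maxima addition terminates. Its worst-case number of iterations is $m\kappa^2$, up to logarithmic factors, once $m$ exceeds a power of $\log\kappa$. For the binomial problem, Algorithm I terminates with $N+2$ parameters, the number proposed in [1] by counting moments.

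Two questions remain open. We have not determined the exact logarithmic factor. We also do not know whether unrestricted local maxima addition, which fails in Example 2, always terminates for the binomial problem.

## APPENDIX
## CONSTRUCTION OF A LONG SEQUENCE OF EXCHANGES

The vectors of Lemma 2 come from an autoregressive sequence. We first need a filter with small degree and exponentially large gain. Related extremal polynomials are studied in [20].

*Lemma A1:* For each integer $p\ge2$ there is a polynomial $\Phi(z)=\sum_{l=0}^d\varphi_lz^l$ with $\varphi_0=1$, $\varphi_l\ge0$ and no zeros in $|z|\le1$, having the following properties. Write $1/\Phi=\sum\psi_iz^i$ and $S_n=\psi_0+\dots+\psi_n$.

a) $T\equiv\Phi(1)$ is an integer, and $2^p\le T\le p^{O(1)}2^p$.

b) Both $d$ and $B\equiv\sum(i+1)|\psi_i|$ are at most $p^{O(1)}$.

c) $S_n\le1/2$ for all $n\ge1$.

*Proof:* Let $F_n(z)=\sum_{l<n}(1-l/n)z^l$. Then $F_n(1)=(n+1)/2$, and positivity of the Fejér kernel gives $\operatorname{Re}F_n\ge1/2$ on the closed disk. Put

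$$P=1+\frac{F_{100p+1}-1}{50p},\qquad \chi=P^{-p}=\sum\chi_iz^i .$$

Then $P(1)=2$ and $\operatorname{Re}P\ge1-1/(100p)$, so $|\chi|\le100/99$ on the disk. Since $\chi_0=1$, Parseval's identity gives $|\chi_i|\le1/4$ for $i\ge1$.

For $f=\sum f_iz^i$ analytic on the closed disk, the Cauchy–Schwarz inequality and Parseval's identity give

$$\sum(i+1)|f_i|=O\Big(\max_{|z|=1}\big(|f|+|f'|+|f''|\big)\Big). \tag{A.1}$$

Hence $A_0\equiv\sum|\chi_i|\le p^{O(1)}$. Let $b=\lceil12A_0\rceil$ and $\Phi=F_bP^p$. Then $T=2^{p-1}(b+1)$, which proves a). Applying (A.1) to $\chi/F_b$ proves b).

Finally, $(1-z)F_b=1-(z+\dots+z^b)/b$. The coefficients of its reciprocal are $U_0=1$ and $U_n=(1+1/b)^{n-1}/b$ for $1\le n\le b$. Each later coefficient is the average of the preceding $b$. Thus $0\le U_n\le e/b$ for $n\ge1$, and

$$S_n=\chi_n+\sum_{i<n}\chi_iU_{n-i}\le\frac14+\frac{eA_0}{b}\le\frac12 .\qquad\square$$

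*Proof of Lemma 2:* Let $s=\lceil C_1(B+d)\rceil$, where $C_1\ge3$ is a large absolute constant. For large $p$ we have $s+1\le T/10$. We first construct the vectors in a Hilbert space and then reduce the dimension.

*1) Positive weights.* Let $\xi_j$, $j\in\mathbb Z$, be orthonormal, and put $\zeta_j=\sum_{i\ge0}\psi_i\xi_{j-i}$. Then $|\zeta_j|\le B$. The vector $\sum_l\varphi_l\zeta_{j-l}=\xi_j$ is orthogonal to every $\zeta_i$ with $i<j$, so the $\zeta_j$ are linearly independent. Since $\zeta_i\cdot\zeta_j$ depends only on $|i-j|$, the vector $\sum_l\varphi_l\zeta_{j+l}$ is likewise a unit vector orthogonal to every $\zeta_i$ with $i>j$.

Define

$$c=\frac1T\sum_l\varphi_le^{l/T},\qquad \ell(j)=e^{j/T}-c,$$

$$f_j=\sum_l\varphi_l\,\ell(j-l),\qquad b_j=\sum_l\varphi_l\,\ell(j+l)=cT(e^{j/T}-1).$$

Since $1\le c\le e^{d/T}$, we have

$$f_j\ge T\big(e^{(j-d)/T}-e^{d/T}\big)\ge j-2d\qquad(j\ge2d).$$

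Both $f_j$ and $b_j$ are $O(s)$ for $0\le j\le s+1$, and their increments are $O(1)$ for $|j|\le2T$.

Let $X=\sum_{j=1}^s\omega_j\zeta_j$ be the combination determined by $X\cdot\zeta_j=\ell(j)$ for $1\le j\le s$. Then $X$ equals $\sum_{j=d+1}^sf_j\xi_j$ plus a combination of $\zeta_1,\dots,\zeta_d$. Compare coefficients, and then repeat the argument with the indices reversed. With $\varphi_l=0$ for $l>d$, this gives

$$\omega_i=\sum_{j=i}^s\varphi_{j-i}f_j\quad(i>d),\qquad\omega_i=\sum_{j=1}^i\varphi_{i-j}b_j\quad(i\le s-d).$$

These are instances of the classical inversion formula for an autoregressive covariance matrix [18]. The first expression is positive for $i>2d$, and the second for $i\le s-d$. As $s\ge3d$, every $\omega_i$ is positive. Moreover,

$$\Omega\equiv\sum\omega_i=O(s^2T),\qquad|X|^2=\sum\omega_j\ell(j)=O(s^3).$$

*2) The vectors.* Put $A=\sqrt{\Omega/c}$ and

$$v_j=e^{-j/T}(A\zeta_j,\,1),\qquad x_k=\frac{\sum_{j=1}^s\omega_je^{j/T}v_{k+j}}{\sum_{j=1}^s\omega_je^{j/T}}.$$

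For $j\ge1$ we have $|v_j|\le p^{O(1)}2^{p/2}$. Let $\Delta(j)=\ell(j)-X\cdot\zeta_j$. The point $x_0$ is a positive multiple of $(AX,\Omega)$, and

$$(AX,\Omega)\cdot v_j=A^2\big(1-e^{-j/T}\Delta(j)\big).$$

This is constant for $1\le j\le s$, so $x_0$ is the nearest point of the convex hull of $v_1,\dots,v_s$. By stationarity each $x_k$ is the corresponding nearest point, $|x_k|=e^{-k/T}|x_0|$, and

$$H_k(k+j)=e^{-j/T}\Delta(j). \tag{A.2}$$

For $k\le T$, the last coordinate of $x_k$ is at least $e^{-2}$. This proves a) and b) of Lemma 2.

*3) The maximizer.* We have $\sum_l\varphi_l\Delta(j-l)=f_j$ for $j>s$, and $\sum_l\varphi_l\Delta(j+l)=b_j$ for $j\le0$. Also $\Delta=0$ on $1,\dots,s$, and $b_0=0$. Solving these recursions and summing by parts gives, for $n\ge0$,

$$\Delta(s+1+n)=S_nf_{s+1}+\sum_{i=1}^nS_{n-i}(f_{s+1+i}-f_{s+i}),$$

$$\Delta(-n)=\sum_{i=1}^nS_{n-i}(b_{-i}-b_{1-i}).$$

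In particular $\Delta(0)=0$. Since $S_i=1/T-\sum_{l>i}\psi_l$, we have $\sum_{i=0}^{2T}|S_i|\le3+B$. Lemma A1c) now gives

$$e^{-j/T}\Delta(j)\le\tfrac12f_{s+1}+O(B)\qquad(|j|\le2T,\ j\ne s+1).$$

The value at $j=s+1$ is $H\equiv e^{-(s+1)/T}f_{s+1}\ge0.9f_{s+1}$, and $f_{s+1}\ge C_1B$. For $C_1$ large enough, $H$ therefore exceeds every other value in this range by at least $2$. Hence $2\le H=O(s)$, and c) holds with a margin of $2$.

*4) Reduction of the dimension.* We construct random vectors $\zeta'_1,\dots,\zeta'_{T+s+1}$ in $\mathbb R^{s+1}$. Give the first $s$ of them the Gram matrix of $\zeta_1,\dots,\zeta_s$. For $j>s$, let an independent fair coin choose $\xi_j'$ from the two unit normals to $\zeta'_{j-s},\dots,\zeta'_{j-1}$, and put

$$\zeta_j'=\xi_j'-\sum_{l\ge1}\varphi_l\zeta'_{j-l}.$$

This is the recursion satisfied by the $\zeta_j$. Induction on $j$ shows that $\zeta_i'\cdot\zeta_j'=\zeta_i\cdot\zeta_j$ whenever $|i-j|\le s$. Since $\xi_j'$ has conditional mean zero, the same induction shows that $\mathbb E\,\zeta_i'\cdot\zeta_j'=\zeta_i\cdot\zeta_j$ for all $i,j$.

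Consequently each inner product $\big(\sum_i\omega_i\zeta'_{k+i}\big)\cdot\zeta_j'$ has mean $X\cdot\zeta_{j-k}$ and absolute value at most $|X|\,|\zeta_0|\le p^{O(1)}$.

Take $M$ independent copies of the random sequence, concatenate the corresponding vectors, and divide by $\sqrt M$. Inner products are then averaged over the copies. Hoeffding's inequality [19] states that an average of $M$ independent variables in $[-a,a]$ differs from its mean by more than $t$ with probability at most $2e^{-Mt^2/(2a^2)}$. There are $O(T^2)=e^{O(p)}$ pairs $(k,j)$. So for some $M\le p^{O(1)}$ there is an outcome in which all the inner products above are within $1/3$ of their means.

Use these vectors in place of the $\zeta_j$ in part 2) of this proof. The Gram matrix of any $s+1$ consecutive vectors is unchanged. Hence a), b), the lengths, and the values $H_k(j)$ for $k\le j\le k+s+1$ are unchanged. By (A.2), every other $H_k(j)$ changes by at most $e/3<1$, which is within the margin. The lemma follows with $D=M(s+1)+1$. □
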